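# No Horizon Is Long Enough: Non-Adaptive Geodesic Guidance Needs Exponentially Many Directions in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

On-manifold Modulated Control Barrier Function Quadratic Programs (OnM-MCBF-QPs) guide a robot around an obstacle by rolling out boundary geodesics in $m$ directions and following the cheapest one. The existing prescription in dimension $d$ is $m\ge 2^{d-1}$, together with a long horizon. We determine the worst-case exponent of $m$ for exact geodesic rollouts whose directions are chosen from the position, goal and obstacle normal alone.

Suppose $d\ge3$, the boundary has sectional curvature at least $-k^2$, and a ball of exit points lies within boundary distance $\ell$. For every $\varepsilon>0$, every sufficiently small ball radius and all large $k$, we prove that $\exp((d-2)k\ell)$ directions suffice to find an exit. We also prove that $\exp((1-\varepsilon)(d-2)k\ell)$ are necessary, **even with an unlimited horizon**. The example is a smooth, nearly spherical obstacle with one opening, which closed geodesics miss forever.

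The failure persists in closed loop. Consider a single integrator with a straight-line nominal controller and any smooth, antipodally symmetric candidate rule below this threshold. For a rotated copy of the obstacle and a suitable barrier function, the filter traps an open set of initial states at almost every horizon and for all gains.

## 1 Introduction

Reactive controllers keep a robot safe at a cost low enough to pay at every control step. Safety does not imply **liveness**, however: a standard CBF-QP can stop in front of a concave wall. Xue and Figueroa (2025) address this with the OnM-MCBF-QP, which also forces motion along a tangent vector $\phi$. Following Fourie et al. (2024), they compute $\phi$ by **geodesic approximation**. The controller launches $m\ge2^{d-1}$ rollouts along the obstacle boundary, stops each one if it meets an exit, and selects the cheapest.

Their convergence theorem assumes that $\phi$ descends a geodesic cost-to-go. They support this assumption by observing that the approximation improves with more directions, a longer horizon and a smaller step. This leaves open how many directions are needed, and whether a longer horizon can replace them.

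Such a trade seems plausible. A badly aimed geodesic keeps traveling on a surface of bounded area, so it might meet the exit later. We show that in the worst case an unlimited horizon does not improve the exponent at all. Our contributions are:

1. A sufficient number of directions, obtained from comparison geometry (Theorem 5.1).
2. An obstacle on which only an exponentially small fraction of the geodesics from a given point **ever** reach an exit. In $\mathbb R^3$ this holds throughout a region of fixed area (Theorem 5.2).
3. Matching exponents for non-adaptive candidate rules in every dimension $d\ge3$ (Corollary 5.3).
4. A closed-loop trap for the single-integrator OnM-MCBF-QP with too few smooth, antipodally symmetric candidates, valid at almost every horizon (Theorem 5.4).

**Paper Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the problem and the preliminaries. Section 5 states the results, and Section 6 discusses their limits. The appendices contain the proofs.

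## 2 Related Work

The closest work is the geodesic guidance of Fourie et al. (2024) and Xue and Figueroa (2025). Xue et al. (2026) keep the uniformly sampled directions but adapt the rollout length to an estimated geodesic distance. Our lower bound on finding an exit does not depend on the horizon or the penalty, so it also applies to such horizon choices. The topological obstruction of Koditschek and Rimon (1990) permits failure on a null set only, whereas our trap is open.

Our obstacle is related to Penrose's unilluminable room (Penrose and Penrose, 1958; see also Castle, 2017). On a closed, connected smooth surface any two points are joined by a geodesic, so complete darkness is impossible. We determine, in the exponent, how dark a region can be.

Several ingredients are classical. Surfaces of revolution with all geodesics closed go back to Zoll (see Besse, 1978, Chapter 4). Abel inversion is the standard way to prescribe a period (Landau and Lifshitz, 1976, §12) and to design geodesic lenses (Šarbort and Tyc, 2012). Winding of geodesics near a neck is also well studied (Grieser and Lye, 2025).

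The step taken here is to combine a strongly unstable neck with closedness of all but an exponentially thin family of the geodesics crossing it, while controlling curvature. **We know of no earlier bound** of this kind that holds for rollouts of unlimited length.

## 3 Problem Statement

### 3.1 Robot Dynamics and Obstacles

The robot is the single integrator $\dot x=u$ in $\mathbb R^d$, $d\ge3$, with goal $x^*=0$. The obstacle $O$ is a static compact domain with smooth connected boundary $\Sigma$, and $0\notin O$. The unit normal $n$ points into free space.

### 3.2 Exits and Candidate Rules

Fix $\eta\in(0,1)$. As in Xue and Figueroa (2025), the **exit set** is

$$\mathcal E=\{x\in\Sigma:\ -n(x)^\top x\ge\eta\|x\|\}.$$

Let $\gamma_{x,e}$ be the unit-speed geodesic of $\Sigma$ leaving $x$ in direction $e$. Call $e$ **successful** if $\gamma_{x,e}(t)\in\mathcal E$ for some $t\ge0$. Let $q(x)$ be the fraction of unit tangent directions at $x$ that are successful.

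**Definition 3.1 (Admissible Pair).** A pair $(O,x)$ with $x\in\Sigma$ is *$(k,\ell,r)$-admissible* if two conditions hold:

- The sectional curvatures of $\Sigma$ are at least $-k^2$.
- $\mathcal E$ contains a closed intrinsic ball of radius $r$ whose center is within intrinsic distance $\ell$ of $x$.

**Definition 3.2 (Candidate Rule).** A *candidate rule of size $m$* assigns to each position and normal $(x,n)$ a set of $m$ unit vectors orthogonal to $n$. Let $m^*(d,k,\ell,r)$ be the least size of a rule that offers a successful direction for every admissible pair.

### 3.3 Scope & Assumptions

**Rollouts.** The recursion of Xue and Figueroa (2025) is a first-order scheme for the geodesic equation, with $N$ steps of size $\beta$. We study its limit as $\beta\to0$ with horizon $L=N\beta$, so rollouts are exact geodesics.

**Candidates.** A rule may depend on $k,\ell,r$. It is **non-adaptive**: it uses neither the outcomes of other rollouts nor any further information about the obstacle.

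## 4 Preliminaries

### 4.1 On-Manifold MCBF-QP

With the usual distance penalty, a rollout costs

$$P(x,e)=\int_0^{L}\|\gamma_{x,e}(t)\|\,dt,$$

where the integral stops at the first exit, if there is one. The guidance vector $\phi(x)$ is a candidate of least cost.

Let $h$ be a boundary function, positive in free space. Let $\bar x$ be the first point where the segment from $x$ to the goal meets $\Sigma$. The filter is

$$\min_u\|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad \nabla h(x)^\top u\ge-\alpha(h(x)),\qquad \phi(\bar x)^\top u\ge\nu_\phi. \tag{1}$$

Here $\alpha$ is an extended class-$\mathcal K_\infty$ function and $\nu_\phi>0$. The second constraint is imposed only on an activation set, whose choice will not matter. Since $\phi$ is discontinuous, solutions are understood in the sense of Filippov (1988).

### 4.2 Geodesic Facts

**Toponogov's hinge theorem** (Cheeger and Ebin, 1975, Theorem 2.2). On a complete manifold with sectional curvature at least $-k^2$, take two geodesic segments from one point, at least one of them minimizing. Their endpoints are no farther apart than those of the hinge with the same lengths and angle in the plane of curvature $-k^2$.

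**Clairaut's relation.** On a surface of revolution with metric $ds^2+\rho(s)^2d\theta^2$, a unit-speed geodesic conserves $J=\rho^2\dot\theta$ and satisfies

$$\dot s^2=1-J^2/\rho^2. \tag{2}$$

## 5 Theoretical Limits of Geodesic Guidance

### 5.1 Sufficient Resolution

**Theorem 5.1 (Sufficient Number of Directions).** *For every $(k,\ell,r)$-admissible pair, some spherical cap of angular radius $\psi=kr/\sinh(k\ell)$ consists of directions that reach an exit within length $\ell$. Consequently,*

$$m^*\le 2(d-1)\left\lceil\sqrt{d-2}/\psi\right\rceil^{d-2}.$$

**Proof:** See Appendix A. ∎

This bound counts only geodesics close to a shortest path. The next theorem shows that all other geodesics together need not improve its exponent.

### 5.2 A Matching Obstacle

**Theorem 5.2 (An Opening Hidden at Every Horizon).** *There is an absolute constant $\ell_0>0$ with the following property. For every $d\ge3$ and $\varepsilon\in(0,1)$ there is $r>0$ such that, for all large $k$, some $(k,\ell_0,r)$-admissible pair $(O,x_0)$ satisfies:*

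1. *$O$ is diffeomorphic to a ball and lies in $\{\|x\|<2\}$. Its boundary area is bounded independently of $k$, and its principal curvatures are at most $k^2$ in absolute value. Also $n(x_0)=x_0$.*
2. *There is a unit tangent vector $v$ at $x_0$ such that every successful direction $e$ obeys*
$$\sin\angle(e,v)\le\exp(-(1-\varepsilon)k\ell_0). \tag{3}$$
3. *If $d=3$, then $q(x)\le\exp(-(1-\varepsilon)k\ell_0)$ throughout a region whose area is positive and independent of $k$.*

**Proof:** See Appendix B. ∎

**Interpretation of the Construction.** In $\mathbb R^3$ the obstacle is nearly a ball, with two low ridges separated by a sharp equatorial groove. The goal lies at the bottom of a straight bore, which opens beside the groove at a distance close to $\ell_0$ from $x_0$.

A geodesic can follow the groove that far only if it is aimed with exponential accuracy. We shape the polar caps so that every other geodesic from $x_0$ closes after one circuit. It then repeats the same miss forever.

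**Corollary 5.3 (Sharp Exponent).** *Let $d\ge3$, $\ell>0$ and $\varepsilon\in(0,1)$. For every sufficiently small $r$ and all sufficiently large $k$,*

$$\exp\big((1-\varepsilon)(d-2)k\ell\big)\ \le\ m^*(d,k,\ell,r)\ \le\ \exp\big((d-2)k\ell\big).$$

*Moreover, for each randomized rule of size $m$ there is an admissible pair on which it finds an exit with probability at most $m\exp(-(1-\varepsilon)(d-2)k\ell)$.*

**Proof:** See Appendix B.5. ∎

### 5.3 Closed-Loop Failure

The filter recomputes $\phi$ as the robot moves, so missing the exit at one point does not by itself imply failure. On our obstacle, recomputation does not help.

**Theorem 5.4 (Loss of Liveness at Almost Every Horizon).** *Take $(O,x_0)$ from Theorem 5.2, with $k$ large. Consider a rule of size*

$$m<\exp\big((1-\varepsilon)(d-2)k\ell_0\big)$$

*whose candidates form distinct antipodal pairs $\pm e_j(x,n)$, smooth near $(x_0,x_0)$. There are a rotated copy of $O$ and a smooth boundary function $h$ for it with the following property.*

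*Let $u_{\rm nom}=-\Lambda(x)x$, with $\Lambda$ continuous and positive away from the goal. For almost every $L>0$, every $\alpha$ and every $\nu_\phi$, there is a nonempty open set of safe initial states from which all solutions of (1) remain in $\{\|x\|\ge1\}$. In particular, none approaches the goal.*

**Proof:** See Appendix C. ∎

The $2^{d-1}$ normalized sign vectors of a locally smooth tangent frame are one such rule.

## 6 Discussion and Future Directions

The results do not contradict the conditional convergence theorem of Xue and Figueroa (2025). They show that a long horizon and a number of directions depending only on $d$ cannot secure its conclusion. For finding an exit, the base $2$ in $2^{d-1}$ must in the worst case be replaced by roughly $\exp(k\ell)$.

The obstacle is finely tuned, and we make no claim about typical obstacles. We also do not analyze a fixed positive step size, adaptive aiming, or rollouts that restart from intermediate points. The last two are natural ways to try to avoid the lower bound.

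## Appendix A: Proof of Theorem 5.1

Take a minimizing geodesic, of length $\ell'\le\ell$, from $x$ to the center of the exit ball. By the hinge theorem, any geodesic of the same length making angle at most $\psi$ with it ends within distance $\psi\sinh(k\ell')/k\le r$ of that center.

To build the rule, divide each facet of $[-1,1]^{d-1}$ into $j^{d-2}$ equal cubes and normalize their centers. Radial projection from outside the unit ball does not increase lengths. Every unit vector is therefore within angle $\sqrt{d-2}/j$ of a candidate. Take $j=\lceil\sqrt{d-2}/\psi\rceil$. ∎

## Appendix B: Construction of the Obstacle

Throughout, $C$ denotes an absolute constant, $\sigma>0$ is a sufficiently small absolute constant, and $k$ is large in terms of $d,\sigma,\varepsilon$. Set

$$w=\ell_0=\sigma^2,\qquad a=\sigma(\varepsilon\ell_0/40)^2,\qquad \delta=\exp(-k\ell_0).$$

Write $x=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $\rho=\|\xi\|$ and $z=\|\zeta\|$, and let $\theta$ be the polar angle of $\xi$.

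We first build a sealed hypersurface $\Sigma^0$, consisting of the points for which $(\rho,z)$ lies on a profile curve. The profile has arclength $s$ and runs from $(1,0)$ to the axis $\rho=0$, through a **band** and then a **cap**. The circle $\{\rho=1,\ z=0\}$ is the **waist**, and $x_0$ is its point with $\theta=0$.

### B.1 The Band

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth concave function $b_\infty$ on $[0,w]$ that equals $\sigma z$ on the first third and $\sigma(w-z)$ on the last third. Choose it real-analytic inside the middle third.

To round its ends, define

$$\omega_\kappa(t)=\sigma\Big(\sqrt{t^2+\sigma^2\kappa^{-4}}-\sigma\kappa^{-2}\Big),\qquad \tilde\omega_\kappa(t)=\omega_\kappa(t)+\chi(2t/a)\big(\sigma t-\omega_\kappa(t)\big).$$

For $t\ge0$ we have $0\le\omega_\kappa'\le\sigma$ and $0<\omega_\kappa''\le\kappa^2$. As $\kappa\to\infty$, $\omega_\kappa$ increases to $\sigma t$, with convergence of all derivatives away from $t=0$. The function $\tilde\omega_\kappa$ is increasing and is at least $\omega_\kappa$.

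Since $2\omega_\kappa(t)\ge\kappa^2t^2/(1+\kappa^2t/(2\sigma))$, we have

$$(c^2+2\omega_\kappa(t))^{-1/2}\le(c^2+\kappa^2t^2)^{-1/2}+(2\sigma t)^{-1/2}.$$

Integration gives

$$\int_0^z\frac{dt}{\sqrt{c^2+2\omega_\kappa(t)}}\le\frac1\kappa\operatorname{arsinh}\frac{\kappa z}{c}+\sqrt{\frac{2z}{\sigma}}. \tag{4}$$

The band is $\rho=1+b(z)$ for $0\le z\le w$. With $t=w-z$, put

$$b(z)=\begin{cases}\tilde\omega_k(z),&0\le z\le a,\\ b_\infty(z),&a\le z\le w-a,\\ \chi(t/\delta^2)\,\tilde\omega_{\sigma k}(t)+\big(1-\chi(t/\delta^2)\big)\big(\sqrt{1-t^2}-1\big),&0\le t\le a.\end{cases}$$

For large $k$, these formulas give the following bounds.

- Everywhere, $|b'|\le2\sigma$. For $t\le a/2$, $|b''|\le C\sigma^2k^2$.
- For $t\le2\delta^2$, $b\ge-4\delta^4$ and $b'=o(1)$.
- For $t\ge2\delta^2$, $b\ge\frac23\omega_{\sigma k}(\min\{z,t\})$.

In particular, $c^2+\rho^2-1\ge c^2/2$ on the band whenever $c\ge\delta$. For such $c$ define

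$$\tau(c)=\int_{\rm band}\frac{\rho\,ds}{\sqrt{c^2+\rho^2-1}}.$$

This function is positive, decreasing and analytic. Differentiating under the integral, and applying (4) for the last estimate, yields

$$c|\tau'|\le2\tau,\qquad c|\tau''|\le5|\tau'|,\qquad \tau(\delta)\le C\Big(\frac{\ell_0}{\sigma}+\sqrt{\frac w\sigma}\Big)+o(1)\le C\sqrt\sigma. \tag{5}$$

### B.2 The Cap

The cap will cancel the dependence of the crossing time $\tau(c)$ on $c$. For a smooth function $G$ vanishing near $0$, define

$$\mathcal AG(y)=\frac{2y}{\pi}\int_0^{\pi/2}G'(y\sin\varphi)\,d\varphi=\frac2\pi\int_0^y\frac{yG'(c)}{\sqrt{y^2-c^2}}\,dc.$$

Exchanging the order of integration gives Abel's identity

$$\int_0^c\frac{\mathcal AG(y)}{\sqrt{c^2-y^2}}\,dy=G(c). \tag{6}$$

Put $Q=|G'|+c|G''|$. Splitting the integral at $\varphi=\pi/6$ gives, for $0\le y\le1$,

$$|\mathcal AG(y)|+y|(\mathcal AG)'(y)|\le C\Big(\int_0^1Q\,dc+\sup_{c\le1}cQ\Big). \tag{7}$$

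Let $G_1(c)=\chi(c/\delta)$ and $G_0=G_1\tau$, extended by zero for $c\le\delta$. For $G_1$, the right side of (7) is at most $C$. For $G_0$, the estimates (5) give

$$Q\le C\big(|\tau'|\mathbf 1_{c\ge\delta}+\tau(\delta)\delta^{-1}\mathbf 1_{[\delta,2\delta]}\big),$$

so the right side of (7) is at most $C\sqrt\sigma$. Also $\mathcal AG_1(1)\ge2/\pi$. Define

$$\lambda=\frac{\mathcal AG_0(1)}{\mathcal AG_1(1)},\qquad f=\mathcal A(G_0-\lambda G_1),\qquad g(y)=\frac{f(y)}{1-y^2}.$$

Then $f=0$ on $[0,\delta]$ and $f(1)=0$. Hence $g$ is smooth on $[0,1]$, and

$$|\lambda|+|f|+y|f'|+|g|\le C\sqrt\sigma\le\tfrac14. \tag{8}$$

The cap is the curve

$$\rho=\sqrt{1-y^2},\qquad z=w+Z(y),\qquad Z(y)=\int_0^y\sqrt{(1-g(t))^2-t^2g(t)^2}\,dt,\qquad 0\le y\le1.$$

A direct calculation gives

$$\rho\,ds=(1-f)\,dy. \tag{9}$$

### B.3 Geometry and Geodesics

**Lemma B.1 (Curvature and Absence of Exits).** *$\Sigma^0$ is smooth. Its principal curvatures are at most $k^2$ in absolute value, and its sectional curvatures are at least $-k^2$. Its outward normal satisfies $n^\top x>0$ everywhere.*

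**Proof.** Near $z=w$, the band and the cap lie on the same unit circle. Near the waist, $\rho$ is a smooth function of $z^2$. Near $\rho=0$, $z$ is a smooth function of $\rho^2$. This proves smoothness.

The principal curvatures are the profile curvature $\kappa_1$, then $\kappa_2=z_s/\rho$, and $\kappa_3=-\rho_s/z$ with multiplicity $d-3$. The least sectional curvature is the least product of two principal curvatures. We check four regions.

- **On the cap,** (9) gives
$$\kappa_2=\frac{Z'}{1-f},\qquad \kappa_1\kappa_2=\frac{1-f+yf'}{(1-f)^3},\qquad \kappa_3=\frac{y}{(1-f)z}.$$
By (8), all three curvatures lie in $[0,C]$.
- **For $z\le a/2$,** we have $\kappa_1,\kappa_3\in[-k^2,0]$ and $\kappa_2\in(0,1]$.
- **For $a/2\le z\le w-a/2$,** the curvatures are bounded independently of $k$.
- **For $w-a/2\le z\le w$,** we have $|\kappa_1|\le C\sigma^2k^2$, $|\kappa_2|\le2$ and $|\kappa_3|\le4/\sigma$. Every product is at least $-C\sigma k^2\ge-k^2$.

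Finally, $n^\top x=\rho z_s-z\rho_s$. This is positive on the cap, where $\rho$ decreases and $z$ increases. It is positive on the band because $\rho-zb'>0$. ∎

Each subspace $\mathbb R^2\times\mathbb R\zeta$, $\zeta\ne0$, is the fixed set of an isometry of $\Sigma^0$. It therefore cuts out a totally geodesic copy of the surface obtained for $d=3$. Every geodesic from $x_0$ stays in such a copy.

On this surface of revolution, write $c=\sqrt{1-J^2}$ when $|J|\le1$. At the waist, $c$ is the sine of the crossing angle.

**Lemma B.2 (Refocusing).** *Put $T=\pi/2+\lambda$. A geodesic with $c\ge2\delta$ crosses the waist at time intervals $2T$, alternating between two antipodal points.*

**Proof.** By (2), $dt=\rho\,|ds|/\sqrt{c^2+\rho^2-1}$. The geodesic crosses the band and turns at $y=c$, or passes through the pole if $c=1$. By (6) and (9), the time from the waist to that point is

$$\tau(c)+\int_0^c\frac{1-f(y)}{\sqrt{c^2-y^2}}\,dy=\tau(c)+\frac\pi2-(\tau(c)-\lambda)=T.$$

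It therefore next meets the waist at time $2T$.

Fix a starting point on the waist and a hemisphere. Let $\gamma_\psi$ leave into that hemisphere at angle $\psi$ to the waist, where $\sin\psi\ge2\delta$. The vector $\partial_\psi\gamma_\psi(2T)$ is tangent to the waist. By the Gauss lemma, it is also orthogonal to $\dot\gamma_\psi(2T)$, whose component along the waist is $\cos\psi$. Hence it vanishes for $\psi\ne\pi/2$. The endpoint is thus independent of $\psi$, and the meridian shows that it is the antipode. ∎

**Lemma B.3 (Drift along the Waist).** *On a geodesic with $c\ge2\delta$, every point with $z\le2a$ has longitude within*

$$\Theta(c)=\frac1k\log\frac kc+\frac{\varepsilon\ell_0}{10}$$

*of one of the two crossing points.*

**Proof.** On $[0,2a]$ we have $b\ge\omega_k$ and $b'\ge0$. By (2),

$$|d\theta|=\frac{|J|\,|ds|}{\rho\sqrt{c^2+\rho^2-1}}\le\frac{(1+b')\,|dz|}{\sqrt{c^2+2b}}.$$

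Use (4) for the first summand and $\int_0^{2a}b'/\sqrt{2b}\,dz=2\sqrt{\sigma a}$ for the second. The total is at most

$$k^{-1}\operatorname{arsinh}(2ak/c)+4\sqrt{a/\sigma}\le\Theta(c).\qquad∎$$

### B.4 Proof of Theorem 5.2

**The opening.** Put $\theta_1=(1-\varepsilon/4)\ell_0$, and define the closed patch

$$U=\{x\in\Sigma^0:\ \zeta_1\ge a,\ z\le2a,\ |\theta-\theta_1|\le a\}.$$

Let $x_1\in U$ have $\theta=\theta_1$ and $\zeta=(3a/2,0,\dots,0)$. We have $b\ge0$ on $[0,2a]$ and $b=\sigma z$ on $[a,2a]$. Hence the solid bounded by $\Sigma^0$ is independent of $k$ in a fixed neighborhood of the segment $[0,x_1]$.

Within that neighborhood, remove a thin bore around the segment. Make it contain the goal and open only in the interior of $U$. Just beneath its mouth, let it narrow abruptly, so that its wall includes a piece of a sphere centered at the goal and facing it. Round all edges, and call the remaining solid $O$. This whole modification is independent of $k$.

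On the spherical piece, $n=-x/\|x\|$. It therefore contains an exit ball of some fixed radius $r$. Placing it close enough to the mouth makes its center reachable from $x_0$ within length $\theta_1+5a\le\ell_0$: follow the waist, then a meridian, then the wall of the bore.

The curvatures of the bore do not depend on $k$. Lemma B.1 and (8) now give admissibility and item 1.

The set $\Sigma^0\setminus U$ contains no exit. A successful geodesic starting there must therefore meet $U$, and until then it is a geodesic of $\Sigma^0$.

**Item 2.** Let $v$ be tangent to the waist at $x_0$, so that $c=\sin\angle(e,v)$. If $c\ge2\delta$, the crossing longitudes are $0$ and $\pi$ by Lemma B.2. By Lemma B.3, meeting $U$ requires $\theta_1-a\le\Theta(c)$. Since $a\le\varepsilon\ell_0/40$, this gives

$$c\le k\exp(-(1-\varepsilon/2)k\ell_0).$$

The same bound holds when $c<2\delta$. For large $k$, **every geodesic from $x_0$ that meets $U$ therefore satisfies (3)**.

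**Item 3.** For $d=3$, take the region on the other side of the waist

$$A=\{x\in\Sigma^0:\ -2a\le\zeta\le-a,\ |\theta|\le a\}.$$

Its area is independent of $k$. A geodesic from $A$ with $|J|\ge1$ cannot reach the waist. Indeed, (2) would force it to be tangent to the waist, which is itself a geodesic.

Suppose $|J|<1$ and $c\ge2\delta$. The crossing longitudes agree modulo $\pi$, so meeting both $A$ and $U$ requires $\theta_1-2a\le2\Theta(c)$. Including the case $c<2\delta$, every successful direction satisfies

$$0<1-J^2\le k^2\exp(-(1-\varepsilon/2)k\ell_0).$$

At the starting point, $J=\rho\cos\psi$, where $\psi$ is the angle to the parallel and $\rho\ge1+\sigma a$. Near $|J|=1$, the derivative of $J^2$ in $\psi$ is therefore bounded away from zero, independently of $k$. The successful angles have measure $O(k^2\exp(-(1-\varepsilon/2)k\ell_0))$, which proves item 3. ∎

### B.5 Proof of Corollary 5.3

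The upper bound follows from Theorem 5.1 once $k$ is large. For the lower bound, scaling about the goal reduces to $\ell=\ell_0$. Decreasing $r$ preserves admissibility.

Rotate $O$ by a uniformly random rotation fixing the origin and $x_0$. The position, goal and normal seen by the rule do not change, while $v$ becomes uniform on $S^{d-2}$. For a fixed direction $e$ and $0<t<1$,

$$\Pr[\sin\angle(e,v)\le t]=\frac{\int_0^tu^{d-3}(1-u^2)^{-1/2}du}{\int_0^1u^{d-3}(1-u^2)^{-1/2}du}\le t^{d-2}.$$

The probability that some candidate satisfies (3) is thus at most $m\exp(-(1-\varepsilon)(d-2)k\ell_0)$. This proves the deterministic bound. Averaging also over the rule's randomness proves the randomized one. ∎

## Appendix C: The Closed-Loop Trap

Let $p(x)=\|x\|$ on $\Sigma^0$. We also regard $p$ as a function of the profile coordinate $s$. The symbol $\nabla p$ denotes its tangential gradient.

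### C.1 Supporting Lemmas

**Lemma C.1 (The Waist Is Closest to the Goal).** *For large $k$, $p>1$ everywhere off the waist.*

**Proof.** On the band this follows from $p^2=(1+b)^2+z^2$ and the lower bounds on $b$. On the cap it suffices to prove $y-Z(y)<w$. By (8), $Z'\ge1-g-2y^2g^2$, so

$$y-Z(y)\le\int_0^1\big(|g(t)|+2t^2g(t)^2\big)\,dt. \tag{10}$$

We compute the limit as $k\to\infty$. In the integrals below, $\rho$ and $ds$ refer to the limiting band $\rho=1+b_\infty$, and $B=\sqrt{\rho^2-1}$.

The functions $G_0$ are uniformly bounded. They converge, with their derivatives, locally uniformly in $c>0$ to

$$\tau_\infty(c)=\int\frac{\rho\,ds}{\sqrt{c^2+B^2}}.$$

Fix $y>0$ and integrate by parts on $[0,y/2]$ in the definition of $\mathcal A$. This gives $\mathcal AG_1(y)\to2/\pi$ and

$$\mathcal AG_0(y)\to\frac2\pi\left(\tau_\infty(0)+\int_0^y\frac{y\tau_\infty'(c)}{\sqrt{y^2-c^2}}\,dc\right)=\frac2\pi\int\frac{B\rho\,ds}{B^2+y^2}.$$

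Consequently, on $(0,1)$,

$$g(y)\to g_\infty(y)=\frac2\pi\int\frac{B}{B^2+y^2}\,\frac{ds}{\rho}\ \ge0.$$

We have $yg_\infty\le w$. Moreover, $B^2\ge2\sigma^3/3$ on the middle third of the band. Hence, for an absolute constant $c_0>0$,

$$\int_0^1g_\infty\,dy=\int\Big(1-\frac2\pi\arctan B\Big)\frac{ds}\rho\le w\big(1+\sigma^2-c_0\sigma^{3/2}\big).$$

By dominated convergence, the right side of (10) has limit at most $w(1+3\sigma^2-c_0\sigma^{3/2})$. This is less than $w$ for small $\sigma$. ∎

**Lemma C.2 (Absence of Ties).** *Fix two nonparallel unit tangent vectors $e_i,e_j$ at $x_0$. For almost every rotation of $\Sigma^0$ about the line through $0$ and $x_0$, their rollout costs on $\Sigma^0$ differ for almost every $L$.*

**Proof.** We first show that $p(s)$ has only countably many critical points. On the band, $\frac12\,d(p^2)/dz=\rho b'+z$.

- This derivative is positive on $(0,w/3]$ and on $[w-2\delta^2,w]$.
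- It is analytic and not identically zero inside the middle third.
- It is strictly increasing on $[2w/3,w-2\delta^2]$, where $b''\ge-o(1)$.

On the cap, $\frac12\,d(p^2)/dy=(w+Z)Z'-y$ is positive for $y\le3\delta$. It is analytic on $(2\delta,1)$, because $f$ is. To see the latter, split the integral defining $f(y)$ at a fixed $y_1\in(2\delta,y)$, and substitute $c=y_1+(y-y_1)t$ in the second part.

Thus the critical set is countable, and so is every level set. It follows that $p(s)$ is a regular value for all but countably many $s$.

Let $v$ be the rotated waist direction and put $J_i=v^\top e_i$. We may assume $|J_i|,|J_j|<1$. Let $s_i(L)$ be the profile coordinate of the endpoint of rollout $i$, and define $J_j$ and $s_j(L)$ likewise.

Suppose the two costs agree on a set of horizons of positive measure. At its accumulation points, their first two derivatives in $L$ agree. By (2),

$$p(s_i)=p(s_j),\qquad p'(s_i)^2\Big(1-\frac{J_i^2}{\rho(s_i)^2}\Big)=p'(s_j)^2\Big(1-\frac{J_j^2}{\rho(s_j)^2}\Big). \tag{11}$$

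Except at isolated times, $s_i(L)$ is a local diffeomorphism. Hence (11) is solvable for a set of values $s_i$ of positive measure.

On the other hand, fix $s_i$ with $p(s_i)$ regular. The first equation in (11) allows only finitely many $s_j$. For each of them, the second equation prescribes the value of

$$A_1(v^\top e_i)^2-A_2(v^\top e_j)^2,\qquad A_1,A_2>0.$$

This quadratic form takes both signs on the sphere, so each of its level sets there is null. By Fubini's theorem, for almost every $v$ the system (11) is solvable only for a null set of $s_i$. ∎

### C.2 Proof of Theorem 5.4

By Appendix B.5, a set of rotations of positive measure makes every candidate at $x_0$ violate (3). Choose one that also satisfies Lemma C.2 for all distinct candidate pairs. Fix a horizon $L\notin2T\mathbb Z$ at which no two pairs tie. Only a null set of horizons has been excluded.

No rollout from $x_0$ meets the closed set $U$. By continuity, the same holds up to length $L$ from all nearby points. Their costs are therefore computed on $\Sigma^0$, without early termination.

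**Step 1: The guidance never points uphill.** The isometry $(\xi_1,\xi_2,\zeta)\mapsto(\xi_1,-\xi_2,-\zeta)$ shows that $P(x_0,e)=P(x_0,-e)$. One pair, say $\pm e_1$, is strictly cheapest at $x_0$. Hence $\phi(x)=\pm e_1(x)$ nearby.

Let $\gamma=\gamma_{x,e_1(x)}$. Since $e_1(x_0)$ is not tangent to the waist, $z^2\circ\gamma$ has a nondegenerate local minimum at a time $-t_0$, with $t_0\to0$ as $x\to x_0$. Near the waist, $p$ is a smooth increasing function of $z^2$ with positive derivative. Thus $e_1^\top\nabla p$ has the sign of $t_0$.

At that minimum, $\dot\xi\perp\xi$ and $\dot\zeta\perp\zeta$. Some element of $O(2)\times O(d-2)$ therefore fixes $\gamma(-t_0)$ and reverses the velocity. It follows that $\tilde p(t)=p(\gamma(t-t_0))$ is even, and

$$P(x,e_1)-P(x,-e_1)=\int_{L-t_0}^{L+t_0}\tilde p\,dt-\int_{-t_0}^{t_0}\tilde p\,dt=2t_0\big(p(\gamma_{x_0,e_1}(L))-1+o(1)\big).$$

By Lemma B.2, $\gamma_{x_0,e_1}(L)$ is off the waist. By Lemma C.1, the last factor is then positive near $x_0$. Therefore

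$$\phi=\pm e_1,\qquad \phi^\top\nabla p\le0\qquad\text{near }x_0. \tag{12}$$

**Step 2: The projected dynamics.** By Lemma B.1, $\Sigma^0$ is star-shaped. Let $\Gamma$ be the positively homogeneous function of degree one that equals $1$ on it. Using a partition of unity, choose a smooth boundary function for $O$ with $h=\Gamma-1$ on the part $\{\Gamma\ge1/2\}$ of a narrow cone around $x_0$.

There, $\bar x=x/\Gamma(x)$, and $\nabla h(x)$ is a positive multiple of $n(\bar x)$. These formulas also define (1) slightly inside the obstacle. The two constraint normals are orthogonal, so

$$u=u_{\rm nom}+\mu_1n(\bar x)+\mu_2\phi(\bar x),$$

with locally bounded $\mu_1,\mu_2\ge0$. Where guidance is inactive, $\mu_2=0$.

The differential of $x\mapsto\bar x$ is

$$u\mapsto\frac1\Gamma\Big(u-\frac{n^\top u}{n^\top\bar x}\,\bar x\Big).$$

It annihilates $u_{\rm nom}$, sends $\phi$ to $\phi/\Gamma$, and sends $n$ to a positive multiple of $-\nabla p$. With (12), this gives

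$$\dot{\bar x}=-\mu\nabla p+\mu'e_1,\qquad \mu\ge0,\qquad \mu'e_1^\top\nabla p\le0. \tag{13}$$

With local bounds on $\mu$ and $\mu'$, the velocities in (13) form a convex-valued map with closed graph. Hence (13) also holds almost everywhere along every Filippov solution.

**Step 3: Confinement.** By the flow-box theorem, there is a smooth function $I$ near $x_0$ with $I(x_0)=0$ and $e_1^\top\nabla I=0$, whose derivative along the waist is nonzero. Equation (13) gives

$$|\dot I|\le K\mu\|\nabla p\|,\qquad \dot p\le-\mu\|\nabla p\|^2$$

for a local constant $K$. Near the waist, $\|\nabla p\|\ge c_1\sqrt{p-1}$ for some $c_1>0$. Thus

$$Y=|I|+\frac{2K}{c_1}\sqrt{p-1}$$

is nonincreasing while $p>1$. Once $p=1$, both $p$ and $I$ remain constant.

Locally, $Y$ vanishes only at $x_0$. Hence $\bar x$ stays near $x_0$ whenever it starts sufficiently close. The barrier constraint keeps $h\ge0$, so $\|x(t)\|\ge\|\bar x(t)\|\ge1$ for all $t$. The safe states whose projections start that close to $x_0$ form the required open set. ∎
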